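# The Price of Averaging Proximal Mappings in Composite Convex Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal average methods minimize a smooth convex function plus a weighted sum of Lipschitz convex terms, and they use the terms only through the average of their proximal mappings. We show that this averaging changes the dimension-free worst-case cost of reaching a small error $\epsilon$.

If all terms but one are affine, $\Theta(\epsilon^{-3/4})$ averaged calls are necessary and sufficient for deterministic methods, whereas $O(\epsilon^{-1/2})$ calls to the separate mappings suffice. The lower bound allows any adaptive choice of points and parameters, and it extends to randomized methods with bounded queries. The upper bound comes from a new parameter schedule that takes $\epsilon$ and the problem constants as input. On this class, the $O(1/k)$ rate of APA-APG (Shen et al. 2017) therefore improves to $O(k^{-4/3})$ and no further.

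If the terms are differentiable and differ only by affine functions, deterministic methods need $\Omega(1/\epsilon)$ averaged calls, on instances for which two separate calls suffice. For a strongly convex smooth part with condition number at least 450, the two deterministic complexities become $\Theta(\epsilon^{-1/4})$ and $\Theta(\epsilon^{-1/2})$, against $O(\log(1/\epsilon))$ without averaging.

## Introduction

On a Euclidean space $\mathbb X$, consider the problem

$$F^*:=\min_{x\in\mathbb X}F(x)=f(x)+g(x),\qquad g=\sum_{i=1}^N\alpha_ig_i. \tag{1}$$

The weights $\alpha_i$ are positive and sum to one. The function $f$ is convex with $L$-Lipschitz gradient, each $g_i$ is convex and $M$-Lipschitz, and some minimizer $x^*$ has norm at most $R$.

Structured penalties such as the graph-guided fused Lasso lead to (1) with terms whose proximal mappings are cheap, although that of their sum is not. As an alternative to smoothing (Nesterov 2005), Yu (2013) replaced the proximal mapping of $g$ by the average of those of the $g_i$, which gives the PA-APG method. Shen et al. (2017) let the proximal parameter decrease like $1/k$, as in adaptive smoothing (Tran-Dinh 2015). They obtained the rate $O(1/k)$ and recommended the resulting APA-APG method for high-precision work. The same averaging step underlies FedProx in federated learning (Malekmohammadi et al. 2021).

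The order $1/k$ is optimal for general Lipschitz terms (Woodworth and Srebro 2016). That lower bound also holds for methods that see every proximal mapping separately, so it does not measure what averaging loses. Averaging with a fixed parameter is known to bias the solution (Pathak and Wainwright 2020), but adaptivity and extrapolation can reduce such a bias. For the smoothing of a fixed nondegenerate polyhedral problem, Bach (2020) obtained the asymptotic rate $k^{-4/3}$ from one Richardson step, and rates approaching $k^{-2}$ from several. Homotopy smoothing also beats $1/k$ under an error bound (Xu et al. 2016). One might therefore expect a sufficiently adaptive method to recover whatever averaging loses.

We prove that this fails on two very simple classes.

- **Class I:** $g_1,\dots,g_{N-1}$ are affine.
- **Class II:** the $g_i$ are differentiable and all differences $g_i-g_j$ are affine.

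In both classes, anyone who sees the terms separately can evaluate the proximal mapping of $g$ exactly. Any cost beyond that of FISTA (Beck and Teboulle 2009) is thus caused by averaging alone. Table 1 lists the results. To our knowledge, the only previous lower bounds on these classes are those for minimizing $f$ by itself.

*Table 1: Oracle calls needed by deterministic methods for small $\epsilon$, in the worst case over all dimensions. In the last column, $\kappa=L/\mu\ge450$.*

| Oracle and class | $f$ convex | $f$ $\mu$-strongly convex |
|---|---|---|
| Separate, I or II | $O(R\sqrt{L/\epsilon})$ | $O(\sqrt\kappa\log(2\mu R^2/\epsilon))$ |
| Averaged, I | $\Theta(RM^{1/2}L^{1/4}\epsilon^{-3/4})$ | $\Theta(\sqrt\kappa\,(M^2/(L\epsilon))^{1/4})$ |
| Averaged, II | $\Theta(MR/\epsilon)$ | $\Theta(M/\sqrt{\mu\epsilon})$ |

The lower bounds rest on one observation. Adding $\langle c,x\rangle$ to one of two equally weighted terms and subtracting it from the other leaves $F$ unchanged, but it translates the two proximal queries by $\mp\gamma c$. This hidden translation grows with the proximal parameter $\gamma$. We choose $c$ so that it cancels the benefit of a long step for every $\gamma$ at once.

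The next section defines the oracles and a modulus derived from the dual formulation of Shen et al. We then present the method and its analysis, and finally construct the hard instances.

Throughout, $\mathrm{Prox}_h^\gamma(x)$ is the minimizer of $h(y)+\|y-x\|^2/(2\gamma)$, and the Moreau envelope $h^{(\gamma)}(x)$ is the minimum value. We write $\mathcal Q=\prod_i\operatorname{dom}g_i^*$. For $u\in\mathcal Q$ we put $\mathcal Au=\sum_i\alpha_iu_i$ and $\|u\|_{\mathcal C}^2=\sum_i\alpha_i\|u_i\|^2-\|\mathcal Au\|^2\in[0,M^2]$.

## The Averaged Oracle and Its Dual Formulation

For $\gamma>0$ let $G_i^\gamma(x)=(x-\mathrm{Prox}^\gamma_{g_i}(x))/\gamma$. Its limit $G_i^0(x)$ as $\gamma\downarrow0$ is the least-norm subgradient of $g_i$ at $x$.

**Definition 1.** *At a query $(x,\gamma)$ with $\gamma\ge0$, both oracles return $f(x)$ and $\nabla f(x)$. The separate oracle also returns all $g_i(x)$ and $G_i^\gamma(x)$. The averaged oracle returns instead $g(x)$ and $G^\gamma(x)=\sum_i\alpha_iG_i^\gamma(x)$.*

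A method knows the class, the dimension, the weights, $\epsilon$ and the problem constants. Its queries and output may be arbitrary functions of earlier answers. The averaged model thus contains PA-APG and APA-APG with any schedule, line search, restart or extrapolation. We call a randomized method *bounded* if, whatever answers it receives, its query points and output have norm at most some $\bar R$ independent of the dimension. The parameter $\gamma$ is never restricted.

**Proposition 1.** *On Classes I and II, after one initial call, each evaluation of $\mathrm{Prox}_g^\gamma$ takes one separate call.*

*Proof.* In Class I, the first call reveals the slopes $c_i$ of the affine terms, and $\mathrm{Prox}^\gamma_g(x)=\mathrm{Prox}^{\alpha_N\gamma}_{g_N}(x-\gamma\sum_{i<N}\alpha_ic_i)$. In Class II, a call with $\gamma=0$ reveals the constant $c=\nabla g_1-\nabla g$, and $\mathrm{Prox}_g^\gamma(x)=\mathrm{Prox}^\gamma_{g_1}(x+\gamma c)$. ∎

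FISTA, restarted in the strongly convex case, now gives the first row of Table 1.

The proximal average $g_\gamma$ is a closed convex function with the following properties (Bauschke et al. 2008, Theorems 5.1 and 6.7; see also Shen et al. 2017, Lemma 1):

$$\mathrm{Prox}^\gamma_{g_\gamma}=\sum_i\alpha_i\mathrm{Prox}^\gamma_{g_i},\qquad g_\gamma^*(v)=\inf_{u\in\mathcal Q,\ \mathcal Au=v}\Big\{\sum_i\alpha_ig_i^*(u_i)+\frac\gamma2\|u\|_{\mathcal C}^2\Big\}. \tag{2}$$

The second formula also holds for $g_0:=g$. All these conjugates have the same bounded convex domain $\mathcal{AQ}$, so every $g_\gamma$ is finite.

**Definition 2.** *For $v\in\mathcal{AQ}$ let $V_\gamma(v)=\frac2\gamma\big(g_\gamma^*(v)-g^*(v)\big)$, and put*

$$\omega(\rho)=\sup\{|V_\gamma(v)-V_\gamma(v')|:\ \gamma>0,\ v,v'\in\mathcal{AQ},\ \|v-v'\|\le\rho\}.$$

The analyses of PA-APG and APA-APG pay for the size of $V_\gamma$. Apart from an additive logarithm, ours pays only for its variation over a distance $\sqrt{L\epsilon}$.

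**Lemma 1.** *(a) Always $\omega(\rho)\le M^2$, and $\omega(\rho)\le(1+\rho/\rho_0)\,\omega(\rho_0)$ for $\rho_0>0$.*

*(b) In Class I, $\omega(\rho)\le4M\rho$.*

*(c) If the terms are $|x_i-x_j|$ over the edges of a graph with $d$ vertices, then $\omega(\rho)\le2d^{3/2}\rho$.*

*Proof.* (a) By (2), $0\le V_\gamma\le M^2$. For the second claim, cut a segment of $\mathcal{AQ}$ into $\lceil\rho/\rho_0\rceil$ equal pieces.

(b) The only feasible $u$ in (2) has $u_i=c_i$ for $i<N$ and $u_N=(v-\sum_{i<N}\alpha_ic_i)/\alpha_N$. Hence $V_\gamma(v)=\|u\|^2_{\mathcal C}$ is a quadratic in $v$. Its gradient $2(u_N-v)$ has norm at most $4M$ on $\mathcal{AQ}$.

(c) Here $V_\gamma(v)=\min2\sum_ey_e^2/\alpha_e-\|v\|^2$, where $y$ ranges over flows with divergence $v$ and $|y_e|\le\alpha_e$. Let $y$ be optimal for $v$ and let $y'$ be feasible for $v'$. Decompose $y'-y$ into paths and cycles that agree with its signs, and discard the cycles. This gives a feasible $y''$ for $v'$ with $\|y''-y\|_1\le(d-1)\|v'-v\|_1/2$. The first part of $V_\gamma$ therefore increases by at most $4\|y''-y\|_1\le2(d-1)\sqrt d\,\rho$. The second changes by at most $2\sqrt2\,\rho\le2\sqrt d\,\rho$. ∎

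## Proximal Average Method with Shrinking Stages

The inner step of Algorithm 1 has the same form as that of APA-APG1. Only the schedule is new.

**Algorithm 1**

> **Parameters:** $z_0$ with $\|z_0-x^*\|\le R$, an accuracy $0<\epsilon\le LR^2$, and $\Lambda\ge L\epsilon+\omega(\sqrt{L\epsilon})$. Let $J=\lceil\log_{16}(1+M^2/\Lambda)\rceil$.
>
> **for** $j=0,\dots,J$ **do**
>
> 1. Set $\gamma_j=16^{-j}\epsilon/(64\Lambda)$, $K_j=\lceil48\cdot2^{-j}R\sqrt\Lambda/\epsilon\rceil$, $x^0=\tilde x^0=z_j$ and $\tau_0=1$.
> 2. For $k=0,\dots,K_j-1$:
>    - $\hat x^k=(1-\tau_k)x^k+\tau_k\tilde x^k$;
>    - $x^{k+1}=\sum_i\alpha_i\mathrm{Prox}_{g_i}^{\gamma_j}(\hat x^k-\gamma_j\nabla f(\hat x^k))$;
>    - $\tilde x^{k+1}=\tilde x^k+\tau_k^{-1}(x^{k+1}-\hat x^k)$;
>    - let $\tau_{k+1}\in(0,1)$ solve $\tau_{k+1}^2=(1-\tau_{k+1})\tau_k^2$.
> 3. Set $z_{j+1}=x^{K_j}$.
>
> **Output** $z_{J+1}$.

**Remark 1.** Each iteration uses two averaged calls, and $\gamma_j\le1/L$. Unlike homotopy smoothing (Xu et al. 2016), the method needs no error bound, and its stages become shorter as $\gamma$ decreases. The first stage already ends close to a point of small error, and the later stages remove the remaining displacement.

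### Iteration Complexity Analysis

Let $v^*=-\nabla f(x^*)\in\partial g(x^*)$. For $\gamma\ge0$ define

$$\varphi(x)=f(x)-f(x^*)+\langle v^*,x-x^*\rangle,\qquad \psi_\gamma(x)=g_\gamma(x)+g_\gamma^*(v^*)-\langle v^*,x\rangle,$$

and $\mathcal E_\gamma=\varphi+\psi_\gamma$. Both summands are nonnegative. Moreover, $\mathcal E_\gamma$ differs from $f+g_\gamma$ by a constant, and $\mathcal E_0=F-F^*$.

The first lemma trades most of the approximation error for a small change of argument.

**Lemma 2.** *Let $0<\gamma\le\epsilon/\Lambda$ and $r=\gamma\Lambda/(2\sqrt{L\epsilon})$. Within distance $r$ of any $x$ there are points $y,y'$ with*

$$\sqrt{\mathcal E_\gamma(y)}\le\sqrt{\mathcal E_0(x)}+\sqrt{\gamma\Lambda},\qquad\sqrt{\mathcal E_0(y')}\le\sqrt{\mathcal E_\gamma(x)}+\sqrt{\gamma\Lambda}.$$

*In addition, $\mathcal E_0\le\mathcal E_\gamma+\gamma M^2/2$.*

*Proof.* Put $\eta=\gamma\Lambda/2$. Since $\psi_\gamma^*(w)=g_\gamma^*(v^*+w)-g_\gamma^*(v^*)$, the functions $\psi_\gamma^*$ and $\psi_0^*$ have the same domain. On it, Lemma 1(a) gives

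$$|\psi_\gamma^*(w)-\psi_0^*(w)|\le\tfrac\gamma2\,\omega(\|w\|)\le\min\{\gamma M^2/2,\ \eta+r\|w\|\}.$$

Conjugating the first of these bounds proves the last claim.

The finite convex function $x\mapsto\min_{\|y-x\|\le r}\psi_\gamma(y)$ has conjugate $\psi_\gamma^*+r\|\cdot\|\ge\psi_0^*-\eta$. So some $y$ within distance $r$ of $x$ has $\psi_\gamma(y)\le\psi_0(x)+\eta$.

As $\varphi$ is nonnegative with $L$-Lipschitz gradient, $\|\nabla\varphi\|^2\le2L\varphi$. The descent inequality then gives $\sqrt{\varphi(y)}\le\sqrt{\varphi(x)}+r\sqrt{L/2}$. By the triangle inequality in $\mathbb R^2$,

$$\sqrt{\mathcal E_\gamma(y)}\le\sqrt{\mathcal E_0(x)}+\sqrt{\eta+Lr^2/2}.$$

Finally, $Lr^2/2=\eta^2/(2\epsilon)\le\eta$. Exchanging $\psi_0$ and $\psi_\gamma$ gives $y'$. ∎

The next estimate is standard (Tseng 2008; Beck and Teboulle 2009). We need it for an arbitrary comparison point.

**Lemma 3.** *For every $y$, $\ \mathcal E_{\gamma_j}(z_{j+1})\le\mathcal E_{\gamma_j}(y)+2\|y-z_j\|^2/(\gamma_jK_j^2)$.*

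*Proof.* Write $\gamma=\gamma_j$. By (2), $x^{k+1}$ is a proximal gradient step for $f+g_\gamma$ with $\gamma\le1/L$. Hence, for all $p$,

$$\mathcal E_\gamma(x^{k+1})\le\mathcal E_\gamma(p)+\frac{\|p-\hat x^k\|^2-\|p-x^{k+1}\|^2}{2\gamma}.$$

Take $p=(1-\tau_k)x^k+\tau_ky$ and put $\Delta_k=\mathcal E_\gamma(x^k)-\mathcal E_\gamma(y)$. Convexity gives

$$\frac{\Delta_{k+1}}{\tau_k^2}\le\frac{1-\tau_k}{\tau_k^2}\Delta_k+\frac{\|y-\tilde x^k\|^2-\|y-\tilde x^{k+1}\|^2}{2\gamma}.$$

These inequalities telescope, and $\tau_k\le2/(k+2)$. ∎

**Theorem 1.** *For problem (1) and $0<\epsilon\le LR^2$, Algorithm 1 attains $F(z_{J+1})-F^*\le\epsilon$ in at most $96R\sqrt\Lambda/\epsilon+J+1$ iterations. In Class I, the choice $\Lambda=L\epsilon+4M\sqrt{L\epsilon}$ makes this*

$$O\big(R\sqrt{L/\epsilon}+RM^{1/2}L^{1/4}\epsilon^{-3/4}\big). \tag{3}$$

*Proof.* For $\gamma=\gamma_j$, Lemma 2 has $\sqrt{\gamma_j\Lambda}=4^{-j}\sqrt\epsilon/8$ and radius

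$$r_j=16^{-j}\sqrt{\epsilon/L}/128\le16^{-j}R/128.$$

We construct points $a_j$ with $\|a_j-z_j\|\le16^{-j}R$, starting from $a_0=x^*$.

Given $a_j$, let $y$ be the point that Lemma 2 provides for $x=a_j$. Then $\|y-z_j\|\le\frac{129}{128}16^{-j}R$, so

$$\sqrt{2/\gamma_j}\,\frac{\|y-z_j\|}{K_j}\le\frac{12\cdot4^{-j}R\sqrt{\Lambda/\epsilon}}{K_j}\le\frac{2^{-j}\sqrt\epsilon}4 .$$

By Lemma 3,

$$\sqrt{\mathcal E_{\gamma_j}(z_{j+1})}\le\sqrt{\mathcal E_0(a_j)}+\Big(\frac{4^{-j}}8+\frac{2^{-j}}4\Big)\sqrt\epsilon.$$

Let $a_{j+1}$ be the point $y'$ that Lemma 2 provides for $x=z_{j+1}$. It lies within $r_j\le16^{-j-1}R$ of $z_{j+1}$, and passing to it costs a further $4^{-j}\sqrt\epsilon/8$.

Summing over $j$ gives $\sqrt{\mathcal E_{\gamma_J}(z_{J+1})}\le(\frac13+\frac12)\sqrt\epsilon$. Since $\gamma_JM^2/2\le\epsilon/128$, the last claim of Lemma 2 yields $\mathcal E_0(z_{J+1})\le\epsilon$. Summing the $K_j$ gives the iteration count.

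In Class I, Lemma 1(b) justifies the choice of $\Lambda$. With $q=(M^2/(L\epsilon))^{1/4}$ we have $R\sqrt\Lambda/\epsilon=R\sqrt{L/\epsilon}\sqrt{1+4q^2}$ and $J=O(1+q)$. This proves (3). ∎

**Remark 2.** (1) The choice $\Lambda=L\epsilon+M^2$ is always valid and recovers the known bound $O(R\sqrt{L/\epsilon}+MR/\epsilon)$.

(2) By Lemma 1(c), the method needs $O(\epsilon^{-3/4})$ iterations for graph-guided fused Lasso on any fixed graph, with any smooth convex loss. Methods that keep dual variables can be faster, with constants that depend on the conditioning of the penalty (Zhu et al. 2023; Li and Wang 2026).

(3) APA-APG itself is not $o(1/k)$ on Class I. On $\mathbb R$, take $f=0$, $g_1=x$ and $g_2=2|x|-x$ with equal weights, so that $F=|x|$. The averaged step reads $x^{k+1}=\gamma\phi(\hat x^k/\gamma)$, where $\phi(\xi)=\xi-\operatorname{clip}_{[-1,1]}((\xi+1)/2)$ is a homeomorphism with $\phi(1)=0$. Both variants of APA-APG eventually use $\tau_k=1/(k+a)$ and $\gamma=b\tau_k$ with a constant $b>0$. If $x^k=o(1/k)$, then $\hat x^k/\tau_k\to b$, and so $\tilde x^k\to b$. But their updates then give $\tilde x^{k+1}-\tilde x^k\to-b$ or $-2b$, a contradiction.

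## Lower Bounds

We use the standard device of hiding an instance in an unknown orthonormal frame (Nemirovsky and Yudin 1983; Woodworth and Srebro 2016; Carmon et al. 2020). Let $\Pi_k$ set all coordinates after the $k$th to zero.

**Definition 3.** *Let $\sigma\ge0$. An instance on $\mathbb R^d$ is a $\sigma$-chain with levels $0=k_0<\dots<k_T<d$ if the following holds for $1\le t\le T$ and $\gamma\ge0$. Whenever $|x_j|\le\sigma$ for all $j>k_{t-1}$, the averaged oracle gives the same answer at $(x,\gamma)$ and at $(\Pi_{k_t}x,\gamma)$, and both vectors in that answer are supported on the first $k_t$ coordinates.*

For a matrix $U$ with $d$ orthonormal columns, the *embedded instance* consists of $f\circ U^\top$ and the $g_i\circ U^\top$. It has the same class and constants. Its answer at $z$ is the original answer at $U^\top z$, with both vectors multiplied by $U$.

**Lemma 4.** *Fix a $\sigma$-chain and a method that makes at most $T$ averaged calls. If the method is deterministic, then on some embedded instance its output $z$ satisfies $|(U^\top z)_j|\le\sigma$ for all $j>k_T$. If it is bounded randomized and $\sigma>0$, the same holds with probability at least $1/2$.*

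*Proof.* We may assume that there are exactly $T$ calls. Call the output $z_{T+1}$, and put $k_{T+1}=d$ and $U_t=U\Pi_{k_t}$.

Consider a simulated run, in which the $t$th query $(z_t,\gamma_t)$ receives the original answer at $(U_t^\top z_t,\gamma_t)$ with both vectors multiplied by $U_t$. Then $z_t$ depends on $U$ only through $U_{t-1}$. By Definition 3, the simulated run is the true run provided that

$$|(U^\top z_t)_j|\le\sigma\qquad\text{for all }t\le T+1\text{ and }j>k_{t-1}. \tag{4}$$

For a deterministic method, work in dimension $d+T+1$. Once $z_t$ is known, choose columns $k_{t-1}+1,\dots,k_t$ orthogonal to the earlier columns and to $z_1,\dots,z_t$. Then (4) holds.

For a randomized method, draw $U$ uniformly in dimension $\bar d\ge d+2d(T+1)\bar R^2/\sigma^2$. Given the random seed and $U_{t-1}$, each later column is uniform on the unit sphere of a subspace of dimension at least $\bar d-d$. Each quantity in (4) therefore has second moment at most $\bar R^2/(\bar d-d)$. By Markov's inequality and a union bound, (4) holds with probability at least $1/2$. The same is then true for some fixed $U$. ∎

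### One Linear Term

The first instance consists of paths joined by smooth links, a layout familiar from lower bounds for networks and linear constraints (Scaman et al. 2017; Zhu et al. 2023). In those bounds, an oracle call is local by definition. Here all paths belong to a single term, whose proximal mapping could cross a whole path in one call. The linear term prevents this.

Assume

$$0<\epsilon\le\bar\epsilon:=\min\{LR^2/225,\ M^2/(81L)\},$$

and set

$$n=\Big\lfloor\frac R{15}\sqrt{\frac L\epsilon}\Big\rfloor,\quad m=\Big\lfloor\frac13\Big(\frac{M^2}{L\epsilon}\Big)^{1/4}\Big\rfloor,\quad d=3mn,\quad s=\frac R{\sqrt d},\quad\ell=\frac{6\epsilon}s.$$

Then $m,n\ge1$. Fix $0\le\sigma\le s/(9d)$.

Divide the coordinates into $n$ consecutive blocks of length $3m$. The set $E=\{j\le d:3m\nmid j\}$ indexes the edges $(j,j+1)$ inside blocks. Let $A_b(x)$ and $B_b(x)$ be the means of the first $m$ and the last $m$ coordinates of block $b$. Put $B_0=s$ and $\xi_b=B_{b-1}-A_b$, and define

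$$f(x)=\frac{Lm}4\sum_{b=1}^n\big(|\xi_b(x)|-2\sigma\big)_+^2,\qquad g(x)=\ell\sum_{j\in E}(x_j-x_{j+1}-2\sigma)_+ .$$

With the sawtooth vector $c_j=2\ell\,((j-1)\bmod3m)$, split $g$ as

$$g_1(x)=\langle c,x\rangle,\qquad g_2(x)=2g(x)-\langle c,x\rangle,\qquad\alpha_1=\alpha_2=\tfrac12. \tag{5}$$

**Lemma 5.** *This instance lies in Class I with constants $L,M,R$. If $|x_j|\le\sigma$ for all $j>d-m$, then $F(x)-F^*\ge2\epsilon$.*

*Proof.* The gradients of the $\xi_b$ are mutually orthogonal and have squared norms at most $2/m$. The function $(|\xi|-2\sigma)_+^2$ is convex with 2-Lipschitz derivative. Hence $f$ is convex with $L$-Lipschitz gradient.

Subgradients of $g$ have entries in $[-\ell,\ell]$, and $\|c\|\le2\ell(3m-1)\sqrt d$. Both terms are therefore Lipschitz with constant

$$6m\ell\sqrt d=108\,m^2n\epsilon/R\le7.2\,m^2\sqrt{L\epsilon}\le M.$$

The point $x^*=(s,\dots,s)$ has norm $R$ and satisfies $F(x^*)=0=F^*$.

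Suppose that $x$ is as stated and $F(x)<2\epsilon$. We have

$$s=B_n+\sum_b\xi_b+\sum_b(A_b-B_b).$$

Here $B_n\le\sigma$. By Cauchy–Schwarz, $\sum_b\xi_b\le2\sigma n+\sqrt{4nf(x)/(Lm)}$. Each $A_b-B_b$ is at most the sum of $(x_j-x_{j+1})_+$ over the edges of its block, so $\sum_b(A_b-B_b)\le2\sigma(d-n)+g(x)/\ell$. Thus

$$s<(2d+1)\sigma+\sqrt{\frac{8n\epsilon}{Lm}}+\frac{2\epsilon}\ell .$$

The first and last terms are at most $s/3$. So is the middle term, because $8n\epsilon/(Lm)=24n^2\epsilon s^2/(LR^2)\le24s^2/225$. This is a contradiction. ∎

**Lemma 6.** *The instance is a $\sigma$-chain whose positive levels are $3m(b-1)+m+i$ for $1\le b\le n$ and $0\le i\le m$. In particular, $T=n(m+1)$ and $k_T=d-m$.*

*Proof.* Put $k=k_{t-1}$ and let $|x_j|\le\sigma$ for $j>k$. The point $\Pi_{k_t}x$ satisfies the same hypothesis. It therefore suffices to show that, under this hypothesis, the answer involves only the first $k_t$ coordinates.

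The coordinates appearing in any $\xi_b$ form an interval $(k_{t'-1},k_{t'}]$. If $t'>t$, then $b\ge2$ and $|\xi_b(x)|\le2\sigma$, so the corresponding summand of $f$ and its gradient vanish. This settles $f(x)$ and $\nabla f(x)$.

Let $g^{[k]}\le g$ keep only the edges $j\le k$. It depends on the first $k+1\le k_t$ coordinates, and $g(x)=g^{[k]}(x)$.

For $\gamma>0$, (5) gives

$$G^\gamma(x)=\frac{x+\gamma c-\mathrm{Prox}^{2\gamma}_g(x+\gamma c)}{2\gamma}.$$

Let $y=\mathrm{Prox}^{2\gamma}_{g^{[k]}}(x+\gamma c)$ and write $y=x+\gamma c-2\gamma v$. The vector $v\in\partial g^{[k]}(y)$ has entries in $[-\ell,\ell]$. It is supported on the first $k+1$ coordinates, and it depends on $x$ only through them. For every edge $j>k$ we have $v_{j+1}=0$, and so

$$y_j-y_{j+1}=(x_j-x_{j+1})+\gamma(c_j-c_{j+1})-2\gamma v_j\le2\sigma-2\gamma\ell+2\gamma\ell=2\sigma.$$

Hence $g(y)=g^{[k]}(y)$. Since $g\ge g^{[k]}$ everywhere, $y$ also equals $\mathrm{Prox}^{2\gamma}_g(x+\gamma c)$. Therefore $G^\gamma(x)=v$, as required. The case $\gamma=0$ follows by taking the limit. ∎

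**Theorem 2.** *Let $0<\epsilon\le\bar\epsilon$, and let a method make at most*

$$\tfrac1{90}\,RM^{1/2}L^{1/4}\epsilon^{-3/4}$$

*averaged calls. If it is deterministic, it has error at least $2\epsilon$ on some instance with $N=2$, equal weights, $g_1$ linear, $g_2$ polyhedral and $f$ quadratic. If it is bounded randomized, the same holds with probability at least $1/2$, with $f$ piecewise quadratic.*

*Proof.* We have $n\ge\frac R{30}\sqrt{L/\epsilon}$ and $m+1>\frac13(M^2/(L\epsilon))^{1/4}$, so the number of calls is at most $T=n(m+1)$. Apply Lemmas 4–6, with $\sigma=0$ in the deterministic case and $\sigma=s/(9d)$ in the randomized case. ∎

**Remark 3.** For $\epsilon\le\bar\epsilon$ the second term of (3) dominates. Theorems 1 and 2 therefore match up to an absolute constant, and for large $k$ the optimal deterministic error after $k$ calls has order $(LM^2R^4)^{1/3}k^{-4/3}$. The hard instance is quadratic plus polyhedral, so even for such problems no extrapolation of proximal averages improves the exponent uniformly.

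### Terms That Differ by a Linear Function

The second instance starts from the maximum of coordinates of Nemirovsky and Yudin (1983), with offsets and smoothing in the manner of Guzmán and Nemirovski (2015). We add one coordinate $p$ along which the two proximal steps cancel exactly, so that the averaged oracle never reveals it.

Assume $0<\epsilon\le MR/12$, and now set

$$d=\Big\lfloor\frac{MR}{12\epsilon}\Big\rfloor,\qquad D=\frac M2,\qquad\delta=\frac D{2\sqrt d},\qquad\nu=\frac\epsilon{D^2}.$$

On $\mathbb R^d\times\mathbb R$ define

$$h_j(x,p)=\delta x_j+2(d-j)\delta^2\Big(\frac{|p|}D+\nu\Big),\qquad h=\max\{-2\epsilon,h_1,\dots,h_d\}.$$

Take $f=0$, $g=h^{(\nu)}$, $g_1=g+Dp$ and $g_2=g-Dp$, with equal weights.

**Lemma 7.** *This instance lies in Class II with constants $M,R$. It is a $0$-chain on $\mathbb R^{d+1}$ with levels $k_t=t$ for $t\le d-1$. Every point with $x_d=0$ has error at least $7\epsilon/4$.*

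*Proof.* Note that $2d\delta^2=D^2/2$. Every subgradient of $h$ therefore has the form $(\delta\lambda,w)$, where $|w|\le D/2$, $\lambda\ge0$, $\sum_j\lambda_j\le1$, and $\lambda_j>0$ only if $h_j$ attains the maximum.

In particular, $h$ is $D/\sqrt2$-Lipschitz. Its envelope $g$ is then differentiable and $D/\sqrt2$-Lipschitz, has the same minimizers and minimum value as $h$, and satisfies $g\ge h-\nu D^2/4=h-\epsilon/4$. Both terms are $M$-Lipschitz.

At $x=-R(1,\dots,1)/\sqrt d$ and $p=0$, every $h_j$ is at most $-MR/(4d)+\epsilon/2\le-2\epsilon$. This point has norm $R$ and is a minimizer, with $F^*=-2\epsilon$. If $x_d=0$, then $h\ge h_d=0$, so the error is at least $7\epsilon/4$.

It remains to check the chain property. Let $x$ be supported on the first $k\le d-2$ coordinates, let $\gamma\ge0$, and put $\beta=\gamma+\nu$. The parameters of iterated Moreau envelopes add, so

$$G^\gamma(x,0)=\tfrac12\big[\nabla h^{(\beta)}(x,\gamma D)+\nabla h^{(\beta)}(x,-\gamma D)\big].$$

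Write $\nabla h^{(\beta)}(x,\gamma D)=(\delta\lambda,w)$. Since $h$ is even in $p$, we get $G^\gamma(x,0)=(\delta\lambda,0)$.

The vector $(\delta\lambda,w)$ is a subgradient of $h$ at $(y,p')=(x-\beta\delta\lambda,\ \gamma D-\beta w)$, and

$$|p'|/D+\nu\ge\gamma-\beta/2+\nu=\beta/2.$$

If $\lambda_j>0$ for some $j\ge k+2$, then

$$h_j(y,p')-h_{k+1}(y,p')\le\beta\delta^2(\lambda_{k+1}-\lambda_j-1)<0.$$

This is impossible, because $h_j$ attains the maximum there. Hence $G^\gamma(x,0)$ is supported on the first $k+1$ coordinates. ∎

**Theorem 3.** *Let $0<\epsilon\le MR/12$. On Class II with $N=2$, equal weights and $f=0$, every deterministic method needs at least $\lfloor MR/(12\epsilon)\rfloor$ averaged calls to guarantee error $\epsilon$. Two separate calls suffice.*

*Proof.* By Lemmas 4 and 7, $d-1$ averaged calls are not enough. By Proposition 1, two separate calls produce $y=\mathrm{Prox}_g^\gamma(0)$ for any chosen $\gamma$. Comparing $y$ with $x^*$ gives $g(y)-F^*\le R^2/(2\gamma)$, so we take $\gamma=R^2/(2\epsilon)$. ∎

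Together with Remark 2(1), this gives the complexity $\Theta(MR/\epsilon)$ on Class II for $\epsilon\le\bar\epsilon$.

### Strongly Convex Losses

**Theorem 4.** *Restrict $f$ to be $\mu$-strongly convex, with $\kappa=L/\mu\ge450$, and let $0<\epsilon\le\min\{\mu R^2,M^2/(81L)\}$. Put*

$$\Phi=\sqrt\kappa\,\Big(\frac{M^2}{L\epsilon}\Big)^{1/4}\ \text{ on Class I},\qquad\Phi=\frac M{\sqrt{\mu\epsilon}}\ \text{ on Class II}.$$

*Deterministic methods need $\Omega(\Phi)$ averaged calls, and $O(\Phi+\sqrt\kappa\log(2\mu R^2/\epsilon))$ suffice. On Class I, the lower bound also holds for bounded randomized methods that succeed with probability greater than $1/2$.*

*Proof.* For the upper bound, restart Algorithm 1 with radii $R_i=2^{-i}R$ and accuracies $\epsilon_i=\mu R_i^2/8$, for $i=0,1,\dots$. By strong convexity, run $i$ ends within distance $R_{i+1}$ of $x^*$. By Theorem 1 and Remark 2(1), it costs $O(\sqrt\kappa+\Phi_i)$, where $\Phi_i$ is $\Phi$ with $\epsilon_i$ in place of $\epsilon$. Stop after the first run with $\epsilon_i\le\epsilon$. That run has $\epsilon_i\ge\epsilon/8$, so the geometric sum of the $\Phi_i$ is $O(\Phi)$.

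For the lower bounds, take the embedded instances of Theorems 2 and 3 with smoothness $L/2$ and radius $R'=\sqrt{\epsilon/\mu}\le R$. The assumptions on $\kappa$ and $\epsilon$ ensure that both theorems apply, and their bounds are $\Omega(\Phi)$.

Add $\frac\mu2\|z\|^2$ to $f$ on the whole space. The new smooth part is $\mu$-strongly convex with $L$-Lipschitz gradient, and the new minimizer has norm at most $R'$. A method can compute the added term itself, so it gains no information from it. No function value decreases, and the minimum increases by at most $\mu R'^2/2=\epsilon/2$. The errors $2\epsilon$ and $7\epsilon/4$ from Lemmas 5 and 7 therefore remain larger than $\epsilon$. ∎

## Conclusions

We determined, up to absolute constants and for small $\epsilon$, the dimension-free deterministic complexity of proximal averaging on two classes where separate proximal mappings are as good as the proximal mapping of the sum. With one nonlinear term, the $1/k$ rate of APA-APG improves to exactly $k^{-4/3}$. When the terms agree up to affine functions, it cannot be improved. Under strong convexity with $\kappa\ge450$, averaging turns a logarithmic dependence on the precision into a polynomial one, and no parameter tuning removes this loss.

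Two questions remain open: whether Theorem 2 holds for randomized methods with unbounded queries, and whether Theorem 3 survives randomization.
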